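# SELECTING GOOD NORMAL REGRESSION MODELS: THE PRICE OF MONOTONICITY

Claude

*Autonomous unpublished manuscript*

## Abstract

In the regression model of Gupta and Liang (1994), an empirical Bayes rule selects the good populations among $k$ with regret risk $O(k^{-1})$. That rule may drop a population when every observation increases. We determine the cost of forbidding this.

For a bounded design with an intercept and a fixed number $p$ of coefficients, the best regret of a monotone rule has the order of an average $B_k$ of one-sided leverages. A rule that knows none of the parameters attains this order. No sequence of monotone rules has regret $o(B_k)$ outside a null set of coefficients. The worst-case order is $(\log k)/k$ for $p=2$ and $k^{-4/(p+2)}$ for $p\ge3$.

With an intercept, $q$ independent standard normal covariates and a compact parameter set, monotone rules can be uniformly asymptotically optimal if and only if $q\le(2+o(1))\log k$. With no covariates, known sampling variance, prior variance in a compact interval and unrestricted prior mean, their minimax regret is $k^{-1/4}$ up to logarithmic factors.

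**AMS Subject Classification:** Primary 62F07; Secondary 62C12, 62C20.

**Key words and phrases:** Empirical Bayes, good population, leverage, monotone selection rule, rate of convergence.

## 1. Introduction

Let $\pi_i=N(\theta_i,\sigma^2)$, $i=1,\dots,k$, be independent populations, and call $\pi_i$ good when $\theta_i$ is at least a control value $\theta_0$. We observe $Y_{i1},\dots,Y_{im}$ from $\pi_i$, with $m\ge2$ fixed and sample mean $\bar Y_i$. The $\theta_i$ are drawn independently from $N(x_i'\beta,\tau^2)$. The vectors $x_i\in\mathbb R^p$ are known and $\xi=(\beta,\sigma^2,\tau^2)$ is unknown. A rule $d=(d_1,\dots,d_k)$ selects $\pi_i$ with probability $d_i(y)$. A wrong decision on $\pi_i$ costs $|\theta_i-\theta_0|$, and the $k$ losses are averaged. Put

$$v^2=\frac{\sigma^2}{m}+\tau^2,\quad \alpha=\frac{\sigma^2}{mv^2},\quad \kappa=\frac{\alpha}{1-\alpha},\quad \gamma_i=\kappa(x_i'\beta-\theta_0),\quad a_i=\theta_0-\gamma_i .$$

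The posterior mean of $\theta_i$ is $\psi_i=\theta_0+(1-\alpha)(\bar Y_i-a_i)$, so the Bayes rule is $d_{Gi}=I[\bar Y_i\ge a_i]$. The regret risk of $d$ is $D(d)=k^{-1}\sum_iD_i$, where

$$D_i=(1-\alpha)\,E\big[\,|\bar Y_i-a_i|\,|d_i-d_{Gi}|\,\big].\tag{1.1}$$

Gupta and Liang (1994) select $\pi_i$ when $\hat\psi_i=(1-\hat\alpha)\bar Y_i+\hat\alpha x_i'\hat\beta\ge\theta_0$. Here $\hat\beta$ is the least squares estimator from the other $k-1$ means. The estimator $\hat\alpha$ is the unbiased within-sample estimator of $\sigma^2/m$ divided by the residual mean square of that fit, truncated at one. Under their Condition C this rule $d^*$ has regret $O(k^{-1})$. They note that $d_i^*$, like $d_{Gi}$, is nondecreasing in $\bar y_i$.

The Bayes rule has a stronger property, which $d^*$ lacks. Take $k=4$, $x_j=(1,j)'$ and $\theta_0=0$. At the sample means $(-8,-5,-2,1)$ we get $\hat\psi_4=1$, and $\pi_4$ is selected. Raise the means to $(3,1,-1,4)$, keeping the within-sample residuals. Now $\hat\psi_4=-3$. Every observation has improved and $\pi_4$ is still in first place, but it is rejected. Both decisions persist under small perturbations.

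**Definition 1.1.** A rule is *monotone* if each $d_i$ is nondecreasing in each of the $km$ observations. It is *weakly monotone* if each $E[d_i\mid\theta_1,\dots,\theta_k]$ is nondecreasing in each $\theta_j$.

Monotone rules are weakly monotone. Since the Bayes rule is monotone for every $\xi$, one might expect the requirement to be free. We show that it is not. For bounded designs with an intercept and fixed $p$, Theorem 3.1 gives its price design by design, and Theorem 3.2 evaluates that price. Quadratic regression on a grid, for example, has the rate $k^{-4/5}$. Theorem 3.3 finds how many normal covariates a monotone rule can use. Theorem 3.4 shows that an unknown prior variance alone can make the minimax exponent $1/4$.

Van Houwelingen (1976) showed that an empirical Bayes test can be made monotone in the *current* observation at no cost. Rates without our constraint were obtained by Karunamuni (1996) for tests, by Coey and Hung (2022) for selecting a top fraction, and by Chen et al. (2025) for compound selection. Monotonicity in all the data is a familiar requirement in multiple testing; see Hommel and Bretz (2008) and Li and Dong (2026).

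The closest work concerns *linear* estimators with nonnegative weights. The quadratic program (2.1) is of the kind used by Abadie et al. (2010) and Zubizarreta (2015), and Arbour et al. (2025) give error bounds as the sign constraint is relaxed. The exponent $4/5$ recalls the saturation of positive linear operators (Korovkin, 1960). It is also known that a convex hull needs exponentially many random points to capture a new one (Balestriero et al., 2021). Our lower bounds apply to nonlinear and randomized rules, and the upper bound of Theorem 3.1 holds with both variances unknown. We know of no earlier regret rates for selection under Definition 1.1.

## 2. Monotone Empirical Bayes Selection Rule

We assume throughout that there is an intercept: $x_j=(1,z_j')'$. Fix $i$, and let sums over $j$ in this section omit $i$. For $x\in\mathbb R^p$ with first coordinate one, define

$$b_i(x)=\min_{w_j\ge0}\Big\{\sum_jw_j^2+\Big\|x-\sum_jw_jx_j\Big\|^2\Big\}=\max_{u\ne0}\frac{(x'u)_+^2}{\|u\|^2+\sum_j(x_j'u)_+^2}.\tag{2.1}$$

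The two expressions agree by Lemma A.2. Put

$$b_i^+=b_i(x_i),\qquad B_k=\frac1k\sum_{i=1}^kb_i^+ .$$

The choices $u=(1,0,\dots,0)'$ and $w=0$ give $1/k\le b_i^+\le\|x_i\|^2$. Without the positive parts and the term $\|u\|^2$, $b_i^+$ would be the leverage $b_i=x_i'(\sum_jx_jx_j')^{-1}x_i$ in Gupta and Liang's analysis. We call it the *one-sided leverage*. It is a sensitivity in the sense of Langberg and Schulman (2010).

Let $w$ solve (2.1). If $\kappa$ were known, we could estimate $\kappa(x'\beta-\theta_0)$ monotonically by $\kappa(\sum_jw_j\bar Y_j-\theta_0)$. The difficulty is that $\kappa$ depends on the variances, whose usual estimators are not monotone. We use a one-sided version of the minimum distance method of Yatracos (1985).

For an integer $n\ge1$, let $[t]_n$ denote $t$ truncated to $[-n,n]$, and set

$$K_n=\{\xi:\|\beta\|\le n,\ 1/n\le\sigma^2,\tau^2\le n\},\qquad g_n(\xi)=[\kappa(x'\beta-\theta_0)]_n,$$

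$$S=\max_{1\le l\le k}\|x_l\|,\quad\lambda=14mn^4,\quad L_n=n^2e^{\lambda n(S+\lambda)},\quad A_n=\sqrt p\,L_n^5 .$$

Let $f(Y_j)$ range over the four nondecreasing functions

$$e^{\lambda\bar Y_j},\qquad-e^{-\lambda\bar Y_j},\qquad e^{\lambda Y_{j1}},\qquad-e^{-\lambda Y_{j1}}.$$

Let $H$ range over the sets $\{j\ne i:x_j'h>0\}$, $h\in\mathbb R^p$. With $U_{H,f}=\sum_{j\in H}w_jf(Y_j)$, define

$$T_n(x)=\Big[\sup_{\xi\in K_n}\Big\{g_n(\xi)-L_n\max_{H,f}\big(E_\xi U_{H,f}-U_{H,f}\big)\Big\}\Big]_n .\tag{2.2}$$

This statistic is continuous and nondecreasing in the observations, and it does not involve the $i$th sample. Lemma A.3 shows that it estimates $g_n(\xi)$ well on $K_n$.

To avoid choosing $n$, we combine the statistics $T_n=T_n(x_i)$ in the spirit of Lepski (1990). Let $\varepsilon_n=2^nA_n^2(b_i^+)^{1/2}$ and

$$G_1=T_1,\qquad G_n=\operatorname{median}(T_n-\varepsilon_n,\ G_{n-1},\ T_n+\varepsilon_n),\quad n=2,\dots,k .$$

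The proposed rule is

$$\tilde d_i=I[\bar Y_i+G_k\ge\theta_0].\tag{2.3}$$

The $\varepsilon_n$ do not depend on the observations, and a median is nondecreasing in its arguments. Hence $\tilde d$ is monotone. The construction is meant to establish rates, and its constants are very large.

## 3. Asymptotic Optimality

The letters $c,C$ denote positive constants that do not depend on $k$ or $i$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. When the design is random, it is independent of the errors at both levels. Rules may then depend on it, monotonicity is required for each design, and $ED$ denotes the regret averaged over the design.

### 3.1. The rate for a given design

**Condition C′.** The dimension $p$ is fixed, $x_j=(1,z_j')'$, and $\|x_j\|^2\le M$ for all $j$ and $k$.

We first bound the regret of $\tilde d$ on a compact set of parameters. Choose $n_0$ so that this set lies in $K_{n_0}$ and $|\gamma_i|\le n_0$ on it for all $i$. For $n\ge n_0$, Lemma A.3 gives

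$$E(|T_n-\gamma_i|-\varepsilon_n)_+^2\le\varepsilon_n^{-2}E|T_n-\gamma_i|^4\le C4^{-n}b_i^+ .$$

For $n\ge2$, $G_n$ is the projection of $G_{n-1}$ on $[T_n-\varepsilon_n,T_n+\varepsilon_n]$. Therefore

$$|G_n-\gamma_i|\le\max\{|G_{n-1}-\gamma_i|,\ (|T_n-\gamma_i|-\varepsilon_n)_+\}.$$

Also $|G_{n_0}-\gamma_i|\le|T_{n_0}-\gamma_i|+\varepsilon_{n_0}$. For $k\ge n_0$ it follows that $E(G_k-\gamma_i)^2\le Cb_i^+$.

The rules $\tilde d_i$ and $d_{Gi}$ differ only when $\bar Y_i$ lies between $a_i$ and $\theta_0-G_k$. Since $\bar Y_i$ has a bounded density and is independent of $G_k$, (1.1) gives

$$D_i\le CE(G_k-\gamma_i)^2\le Cb_i^+ .\tag{3.1}$$

For $k<n_0$ the bound $D_i\le Cb_i^+$ holds because $D_i$ is bounded and $b_i^+\ge1/k$.

Next let $d$ be any weakly monotone rule. Fix $\sigma^2,\tau^2$ and a ball $U\subset\mathbb R^p$, and let $U^+$ be the concentric ball with radius larger by one. By (2.1) there is a $u$ with

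$$\|u\|^2+\sum_{j\ne i}(x_j'u)_+^2=1,\qquad x_i'u=(b_i^+)^{1/2}.$$

If $0<t\le1$ and both $\beta$ and $\beta+tu$ lie in $U$, Lemma A.4 gives

$$D_i(\beta)+D_i(\beta+tu)\ge ct^2b_i^+ .\tag{3.2}$$

For an integer $N\ge1$, let $\eta_N=c/(2N^2)$ and $E_i=\{\beta\in U:D_i(\beta)<\eta_Nb_i^+\}$. By (3.2), the translates $E_i+(l/N)u$, $l=0,\dots,N$, are disjoint. They lie in $U^+$, so $\operatorname{vol}E_i\le\operatorname{vol}U^+/(N+1)$.

If $\beta\in U$ and $D(\beta)<\eta_NB_k/2$, the indices with $\beta\in E_i$ carry at least half of $\sum_ib_i^+$. Integrating over $\beta$ yields

$$\operatorname{vol}\{\beta\in U:D(\beta)<\eta_NB_k/2\}\le\frac{2\operatorname{vol}U^+}{N+1}.\tag{3.3}$$

For large $N$ the right side is less than $\operatorname{vol}U$. By Fatou's lemma it also bounds the volume of $\{\beta\in U:D/B_k\to0\}$, for every $N$. For a random design, the same argument applies to pairs (index, design) weighted by $b_i^+$. We have proved the following.

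**Theorem 3.1.** *Assume Condition C′.*

*(a) The monotone rule $\tilde d$ satisfies $D(\tilde d)\le CB_k$, uniformly for $\xi$ in any compact subset of $\mathbb R^p\times(0,\infty)^2$.*

*(b) Fix $\sigma^2$ and $\tau^2$, which may be known. For each ball $U$ there is a $c>0$ such that every weakly monotone rule has $\sup_{\beta\in U}D\ge cB_k$. Every sequence of weakly monotone rules has $\limsup_kD/B_k>0$ for Lebesgue-almost every $\beta$.*

*For random designs satisfying Condition C′, both statements hold with $ED$ and $EB_k$.*

### 3.2. The size of $B_k$

**A bound for all designs.** Assume Condition C′ with $p\ge2$. The set

$$Q=\Big\{u:\|u\|^2+\sum_{j=1}^k(x_j'u)_+^2\le1\Big\}$$

is compact and convex, and contains $0$. By (2.1),

$$\max_{u\in Q}(x_i'u)_+^2=\frac{b_i^+}{1+b_i^+}\ge\frac{b_i^+}{1+M}.$$

Let $\varepsilon=k^{-2/(p+2)}$. For each $r=2^{-l}$ in $(\varepsilon/2,1]$, intersect $Q$ with each facet of the cube $[-r,r]^p$. Apply Lemma A.1(b) with accuracy $\varepsilon$ to these sets, which have dimension at most $p-1$. The resulting points form a set $V\subset Q$ with

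$$|V|\le C\sum_r(r/\varepsilon)^{(p-2)/2}.$$

Every $u\in Q$ with $\|u\|_\infty\ge\varepsilon$ is a multiple, by a factor in $[1,2)$, of a point in one of these intersections. Hence

$$\max_{u\in Q}(x_i'u)_+\le2\max_{u\in V}(x_i'u)_++C\varepsilon .$$

Since $\sum_i(x_i'u)_+^2\le1$ for each $u\in V$, squaring and summing gives $kB_k\le C(|V|+k\varepsilon^2)$. This is $O(\log k)$ for $p=2$ and $O(k^{(p-2)/(p+2)})$ for $p\ge3$.

**Designs attaining the bound.** For $p=2$ take $x_j=(1,j/k)'$, and choose $u$ with $x_j'u=(2i-j)/k$. For $i\ge k^{2/3}$,

$$b_i^+\ge\frac{i^2/k^2}{5+3i^3/k^2}\ge\frac1{8i},$$

so $kB_k\ge c\log k$.

For $p\ge3$ take $x_j=(1,t_j',\|t_j\|^2)'$. Here the $t_j$ are distinct points of $\{1/N,2/N,\dots,1\}^{p-2}$, with $N=\lceil k^{1/(p-2)}\rceil$. Put $r=k^{-1/(p+2)}$ and choose $u$ with $x_j'u=r^2-\|t_j-t_i\|^2$. Then $\|u\|\le C$, and at most $Ckr^{p-2}$ of these values are positive. Thus

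$$b_i^+\ge\frac{r^4}{C+Ckr^{p+2}}\ge ck^{-4/(p+2)}.$$

**Random covariates.** Let the $z_j\in\mathbb R^q$, $q=p-1$, be independent with a common law $P$ of bounded support. Let $X$ have the law of $x_1$. By Lemma A.2, $EB_k\asymp\int\bar b\,dP$, where, for $x=(1,z')'$,

$$\bar b(z)=\max_{u\neq0}\frac{(x'u)_+^2}{\|u\|^2+(k-1)E(X'u)_+^2}.\tag{3.4}$$

Suppose that $P$ is uniform on a convex body $K$. As in Bárány and Larman (1988), consider $K\cap(2z^\circ-K)$, which is symmetric about $z^\circ$. Denote its probability by $V(z^\circ)$. Constant weights on this set in Lemma A.2 give

$$\bar b(z)\le\|z-z^\circ\|^2+\frac1{(k-1)V(z^\circ)}.\tag{3.5}$$

Let $K=[0,1]^q$ and $s_l=\min(z_l,1-z_l)$, so that $V(z)=\prod_l2s_l$. Obtain $z^\circ$ by moving each coordinate of $z$ to distance at least $1/(2\sqrt k)$ from the endpoints. Integrating (3.5) gives $O((\log k)^q/k)$.

For the reverse bound, suppose by symmetry that $z_l=s_l$, and that all $s_l\ge k^{-1/(q+2)}$. Use in (3.4) the affine function $t\mapsto q+1-\sum_lt_l/s_l$. It equals one at $z$, is at most $q+1$ on $K$, and is positive with probability at most $C\prod_ls_l$. Its coefficients satisfy $\|u\|^2\le Ck^{2/(q+2)}\le Ck\prod_ls_l$. So $\bar b(z)\ge c/(k\prod_ls_l)$, whose integral is at least $c(\log k)^q/k$.

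Now let $K$ be the unit ball with $q\ge2$. Put $s=1-\|z\|$ and $\delta=k^{-2/(q+5)}$. The symmetric set at $z$ contains a cylinder of height $s$ and radius $\sqrt s/2$, so $V(z)\ge cs^{(q+1)/2}$. Moving $z$ radially to depth $\max(s,\delta)$ in (3.5) gives

$$\int\bar b\,dP\le C\delta^3+Ck^{-1}\delta^{-(q-1)/2}\le C\delta^3 .$$

For $s\le\delta$, use in (3.4) the function $t\mapsto t'z/\|z\|-1+2\delta$. It is at least $\delta$ at $z$, at most $2\delta$ on $K$, and positive with probability at most $C\delta^{(q+1)/2}$. Hence $\bar b(z)\ge c\delta^2$ there, and $\int\bar b\,dP\ge c\delta^3$.

Finally, let $P$ be any law of bounded support, and let $K$ be the convex hull of its support. The function $(k-1)\bar b$ increases with $k$ to a limit $\Lambda$, and $\int\Lambda\,dP=\infty$ implies $kEB_k\to\infty$. Suppose that $\int\Lambda\,dP<\infty$. Whenever $P(X'u>0)>0$, we have $\Lambda(z)\ge(x'u)_+^2/E(X'u)_+^2$, and hence $\int_{x'u>0}\Lambda\,dP\ge1$. Thus every open half-space of positive probability has probability at least some fixed $\eta>0$.

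Shrinking half-spaces towards an exposed point of $K$ shows that this point is an atom of mass at least $\eta$. So there are finitely many exposed points. A compact convex set is the closed convex hull of its exposed points (Rockafellar, 1970, Section 18). Hence $K$ is a polytope whose vertices are atoms.

Conversely, if $K$ is such a polytope, write $z$ as a convex combination of the vertices and put weights only on them. This gives $\bar b\le C/k$. These calculations are collected in the next theorem.

**Theorem 3.2.** *Assume Condition C′ with $p\ge2$.*

*(a) For every design, $B_k=O((\log k)/k)$ if $p=2$, and $B_k=O(k^{-4/(p+2)})$ if $p\ge3$. The grid designs above attain these orders.*

*(b) For independent covariates uniform on $[0,1]^q$, $EB_k\asymp(\log k)^q/k$. For independent covariates uniform on the unit ball of $\mathbb R^q$, $q\ge2$, $EB_k\asymp k^{-6/(q+5)}$.*

*(c) For independent covariates with a common law, $EB_k=O(k^{-1})$ if and only if the convex hull of the support is a polytope with an atom at each vertex. Otherwise $kEB_k\to\infty$.*

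The grid designs satisfy Gupta and Liang's Condition C for an open set of $\beta$. At almost every point of that set, no given sequence of weakly monotone rules attains their rate $k^{-1}$.

### 3.3. The number of covariates

Let the $z_j$ be independent $N(0,I_q)$, where $q=q_k\ge1$. Fix an integer $R\ge1$ and let $\xi\in K_R$. Write $\omega=z_i/\|z_i\|$.

Suppose first that $\limsup q/\log k\le2$. Fix $0<\rho<1$ and $n\ge R$. Put $x=(1,\rho z_i')'$, and select $\pi_i$ when $\bar Y_i+T_n(x)\ge\theta_0$. This rule is monotone. By (1.1) and Lemma A.3,

$$ED_i\le E|T_n(x)-\gamma_i|\le E\min\{2n,\ CA_nb_i(x)^{1/2}\}+C(1-\rho)+C/n,\tag{3.6}$$

where $C$ does not depend on $\rho$ or $n$. The last two terms bound $E|g_n(\xi)-\gamma_i|$, because $|[t]_n-t|\le t^2/n$.

Let $r=\rho\|z_i\|$, and let $t<r$ solve $\phi(t)/\bar\Phi(t)=r$. Consider the weights

$$w_j=\frac{I[\omega'z_j\ge t]}{(k-1)\bar\Phi(t)}.$$

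Given $z_i$, the sum $\sum_{j\neq i}w_jx_j$ has mean $x$. A standard normal $Z$ has $E[Z^2\mid Z\ge t]=1+tr\le1+r^2$. Hence

$$E[b_i(x)\mid z_i]\le\frac{q+2+r^2}{(k-1)\bar\Phi(r)}.$$

With probability tending to one, $r^2\le2\rho\log k$ and $S^2\le C\log k$. The last bound is then at most $k^{\rho-1+o(1)}$, while $A_n=k^{o(1)}$. So the first term on the right of (3.6) tends to zero. Letting $\rho\uparrow1$ and $n\uparrow\infty$ slowly enough gives $\sup_{K_R}ED\to0$.

Suppose instead that $2\log k\le\rho^2q$ along a subsequence, for some $\rho<1$. Take $\sigma=\tau=1$ and $s=R/6$, and define

$$\Pi=N\big(0,\ s^2\operatorname{diag}(1,q^{-1},\dots,q^{-1})\big),\qquad h=\frac{s}{4\sqrt q}\big(-\sqrt{2\log k},\ \omega'\big)'.$$

With probability tending to one, the design satisfies

$$x_j'h\le0\quad(j\ne i),\qquad x_i'h\ge s(1-\rho)/8,\qquad\|z_i\|^2\le4q .$$

Fix such a design and let $J=\{\beta:\|\beta\|\le R,\ |x_i'\beta|\le R\}$. Chebyshev's inequality gives $\Pi(J^c)\le7/36$. The shift $h$ has squared Mahalanobis length at most $1/8$, so it moves $\Pi$ by less than $1/6$ in total variation.

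Consequently, the minimum of the densities of $\Pi$ at $\beta$ and at $\beta+h$ has integral at least $5/6-14/36=4/9$ over $J\cap(J-h)$. For a weakly monotone rule, Lemma A.4 now gives

$$2\int_JD_i\,d\Pi\ge\tfrac49\,c\,(x_i'h)^2 .$$

Averaging over the design and over $i$ shows that $\sup_{K_R}ED$ stays away from zero along the subsequence.

For comparison, the rule $d^*$ has $D_i\le E|\hat\psi_i-\psi_i|$, and

$$\hat\psi_i-\psi_i=(\hat\alpha-\alpha)(x_i'\beta-\bar Y_i)+\hat\alpha\,x_i'(\hat\beta-\beta).\tag{3.7}$$

Before truncation, $\hat\alpha/\alpha$ has an $F$ distribution, so $E(\hat\alpha-\alpha)^2=O(1/(k-p))$ for large $k-p$. Given the design, $x_i'(\hat\beta-\beta)$ has variance $v^2b_i$. The mean of the inverse Wishart distribution gives

$$Eb_i=\frac1{k-1}+\frac{kq}{(k-1)(k-q-3)}.$$

Both terms of (3.7) therefore tend to zero in mean when $q=o(k)$.

**Theorem 3.3.** *Let the design consist of an intercept and $q_k$ independent standard normal covariates, and fix $R\ge1$. Monotone rules with $\sup_{K_R}ED\to0$ exist if and only if*

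$$\limsup_{k\to\infty}\frac{q_k}{\log k}\le2 .$$

*The same criterion holds for weakly monotone rules. The rule $d^*$ has $\sup_{K_R}ED\to0$ whenever $q_k=o(k)$.*

### 3.4. No covariates and an unrestricted prior mean

When $p=1$ we have $B_k=1/k$, so monotonicity does not change the rate on compact sets. It does change the rate when $\beta$ ranges over $\mathbb R$.

Let $\sigma$ be known, and normalize so that $\theta_0=0$ and $\sigma^2/m=1$. Let $\tau\in[\tau_1,\tau_2]$, where $0<\tau_1<\tau_2$. The Bayes cut-off is $a=-\beta/\tau^2$. At $\bar Y_i=y$ the posterior mean is

$$\psi=y+\zeta/v,\qquad\text{where }\zeta=(\beta-y)/v .$$

Write $\ell=\log k$ and let $k$ be large. A superscript $\circ$ marks quantities belonging to a second parameter $\xi^\circ$.

**Lower bound.** Put $r=\sqrt{2\ell}$ and $z=r/2+1/r$. Take

$$\tau=\tau_2,\qquad\beta=z\tau^2/v,\qquad v^\circ=v-r^{-2},\qquad\beta^\circ=\beta-1/r .$$

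Couple the samples $j\ne i$ by $\bar Y_j=\beta+vZ_j$ and $\bar Y_j^\circ=\beta^\circ+v^\circ Z_j$, with common residuals. Then $\bar Y_j^\circ\le\bar Y_j$ whenever $Z_j\ge-r$. Every monotone rule thus satisfies

$$E^\circ[d_i\mid\bar Y_i=y]\le E[d_i\mid\bar Y_i=y]+k\bar\Phi(r)\le E[d_i\mid\bar Y_i=y]+\tfrac12 .\tag{3.8}$$

Yet the Bayes rule selects more under $\xi^\circ$, since

$$a-a^\circ=\frac1{r^2(\tau^\circ)^2}\Big(\frac2r-\frac z{vr^2}\Big)\asymp r^{-3}.$$

For $y\in(a^\circ,a)$, both $\zeta$ and $\zeta^\circ$ equal $r/2+O(1/r)$. Both marginal densities are therefore at least $ck^{-1/4}$ there, and by (3.8) the two conditional error probabilities sum to at least $1/2$. Integrating (1.1) over the middle third of the interval gives

$$D_i(\xi)+D_i(\xi^\circ)\ge ck^{-1/4}\ell^{-3}.$$

**Upper bound.** Define $\zeta_0>0$ by $e^{\zeta_0^2}=k^{1/2}\ell^{-2}$, and put

$$t=e^{\zeta^2}\ell k^{-1/2},\qquad\eta=\ell^{3/4}k^{-1/2},\qquad\chi(s)=\arcsin\sqrt{\Phi(s)}.$$

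Call $\xi$ *$y$-positive* if $|\zeta|\le\zeta_0$ and $\psi\ge t$. Call it *$y$-negative* if $|\zeta|\le\zeta_0$ and $\psi\le-t$. In both cases $t\le1/\ell$.

Let $\hat F$ be the empirical distribution function of the other $k-1$ means. Set $\delta(y)=1$ if some $y$-positive $\xi^\circ$ satisfies

$$\arcsin\sqrt{\hat F(s)}\le\chi\big((s-\beta^\circ)/v^\circ\big)+\eta\quad\text{for all }s,\tag{3.9}$$

and set $\delta(y)=0$ otherwise. Condition (3.9) amounts to finitely many closed inequalities at the order statistics, so $\delta$ is measurable. It is nondecreasing in the other means.

Work on the event of Lemma A.5. If the true $\xi$ is $y$-positive, then $\delta(y)=1$. Suppose that $\xi$ is $y$-negative and $\xi^\circ$ is $y$-positive. At $s=y-\zeta v^\circ$,

$$\frac{s-\beta^\circ}{v^\circ}=-(\zeta+\zeta^\circ),\qquad\frac{s-\beta}{v}=-(\zeta+\zeta^\circ)+v^\circ(\psi^\circ-\psi).$$

Let $\zeta_*=\max(|\zeta|,|\zeta^\circ|)$ and $t_*=\max(t,t^\circ)$. The two arguments differ by at least $t_*$, and $\chi'(s)\ge ce^{-s^2/4}$. The two values of $\chi$ therefore differ by at least

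$$ct_*e^{-\zeta_*^2}=c\,\ell k^{-1/2}>2\eta .$$

So (3.9) fails for every such $\xi^\circ$, and $\delta(y)=0$.

Let $W$ be the average of the other means. Select $\pi_i$ if $W>\ell$, reject it if $W<-\ell$, and otherwise use $\delta(\bar Y_i)$. This decision is nondecreasing in the other means. For $|\beta|>2\ell$, normal tail bounds give regret $O(k^{-1})$. For $|\beta|\le2\ell$ we have $|\psi|\le2\ell+v|\zeta|$, and there are three contributions.

1. The event that the band of Lemma A.5 fails or $|W-\beta|>1$ contributes $O(\ell/k)$.
2. The event $|\zeta|>\zeta_0$ contributes at most $C\ell e^{-\zeta_0^2/2}=C\ell^2k^{-1/4}$.
3. In the remaining case a decision made by $W$ is correct, so an error requires $|\psi|<t$. These values of $y$ form a set of diameter $O(1/\ell)$, on which $e^{\zeta^2}$ varies by a bounded factor. They contribute at most $Ce^{3\zeta_0^2/2}\ell^2/k\le Ck^{-1/4}$.

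To obtain monotonicity in $\bar Y_i$ as well, we follow van Houwelingen (1976). Given the other means, replace the decision function of $y$ by the function $I[y\ge y^*]$ having the same $N(0,1)$ integral. By the monotone likelihood ratio property, the risk does not increase for any $\theta_i$. The cut-off $y^*$ is nonincreasing in the other means, so the new rule is monotone.

Finally consider $d^*$, and put $Z=(\bar Y_i-\beta)/v$. By (3.7), $|\hat\psi_i-\psi_i|\le\Delta(1+|Z|)$, where $\Delta$ is independent of $Z$ and $E\Delta^2=O(k^{-1})$ uniformly. The event $n\le|Z|<n+1$ contributes at most $C\phi(n)(n+2)^2E\Delta^2$ to the regret. Summing over $n$ completes the proof of our last theorem.

**Theorem 3.4.** *Let $p=1$, let $\sigma$ be known, and let $0<\tau_1<\tau_2$. Take suprema over $\beta\in\mathbb R$ and $\tau\in[\tau_1,\tau_2]$. For all large $k$,*

$$c\,k^{-1/4}(\log k)^{-3}\le\inf_{d\ \mathrm{monotone}}\ \sup D(d)\le C\,k^{-1/4}(\log k)^2,$$

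*whereas $\sup D(d^*)=O(k^{-1})$.*

We have not determined the power of the logarithm. Unlike the earlier lower bounds, this one is proved only for monotone rules.

## 4. Appendices

**Lemma A.1.** *(a) Let $Z_j$ be finitely many independent centered variables. Let $\mathcal H$ be a class of index sets that contains $\emptyset$ and has VC dimension at most $p$. Then, with $C$ absolute,*

$$E\max_{H\in\mathcal H}\Big|\sum_{j\in H}Z_j\Big|^4\le Cp^2E\Big(\sum_jZ_j^2\Big)^2 .$$

*(b) A nonempty compact convex subset of $\mathbb R^d$ of diameter at most $r$ contains at most $C_d(1+r/\varepsilon)^{(d-1)/2}$ points whose convex hull comes within $\varepsilon$ of every point of the set.*

Note: For (a), symmetrize and condition on the $Z_j$. The Rademacher process is sub-Gaussian, with entropy at most $Cp\log(e/\varepsilon)$ at scale $\varepsilon(\sum_jZ_j^2)^{1/2}$, and chaining gives the bound. See van der Vaart and Wellner (1996), Lemma 2.3.6, Theorem 2.6.4 and Corollary 2.2.5. Part (b) is the theorem of Bronshtein and Ivanov (1975).

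**Lemma A.2.** *(a) Let $\nu$ be a finite measure of bounded support on $\mathbb R^p$, and let $x\ne0$. Then*

$$\min_{w\ge0}\Big\{\int w^2d\nu+\Big\|x-\int t\,w(t)\,\nu(dt)\Big\|^2\Big\}=\max_{u\ne0}\frac{(x'u)_+^2}{\|u\|^2+\int(t'u)_+^2\,\nu(dt)}.$$

*(b) For independent, identically distributed covariates satisfying Condition C′,*

$$\bar b(z_i)\le E[b_i^+\mid z_i]\le(1+M)\bar b(z_i).$$

**Proof.** (a) For $w\ge0$ put $h=x-\int tw\,d\nu$. Then $x'u\le h'u+\int w\,(t'u)_+\,d\nu$. By the Cauchy–Schwarz inequality, every ratio on the right is at most every value on the left.

Now let $u$ maximize the strictly concave function $2x'u-\|u\|^2-\int(t'u)_+^2d\nu$, and put $w(t)=(t'u)_+$. The first-order condition says $h=u$. Hence $x'u=\|u\|^2+\int w^2d\nu$, and both sides equal this number.

(b) For the lower bound, fix $u$ in (2.1) and apply Jensen's inequality. For the upper bound, let $w$ be optimal in (a) for $\nu$ equal to $k-1$ times the law of $X$, and use the weights $w(x_j)$ in (2.1). The variance of $\sum_{j\ne i}w(x_j)x_j$ adds at most $M\int w^2d\nu$ to the expected value. ∎

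**Lemma A.3.** *For every design with an intercept, every $x$ with first coordinate one, and every $\xi^\circ\in K_n$,*

$$E_{\xi^\circ}|T_n(x)-g_n(\xi^\circ)|^4\le CA_n^4\,b_i(x)^2,$$

*where $C$ is absolute.*

**Proof.** Write $b=b_i(x)$. We first show that, for all $\xi\in K_n$,

$$g_n(\xi)-g_n(\xi^\circ)\le L_n\max_{H,f}\big(E_\xi U_{H,f}-E_{\xi^\circ}U_{H,f}\big)+3\lambda n^3\sqrt b .\tag{A.1}$$

The maximum is nonnegative because $H$ may be empty. We may therefore assume that $g=g_n(\xi)$ exceeds $g^\circ=g_n(\xi^\circ)$.

Let $V_1=v^2$ and $V_2=\sigma^2+\tau^2$ be the variances of $\bar Y_j$ and $Y_{j1}$. Put $\Delta=\max_l|V_l-V_l^\circ|\le2n$. Since $m\ge2$, the two values of $\sigma^2$ differ by at most $4\Delta$, and those of $\tau^2$ by at most $3\Delta$. As $1/\kappa=m\tau^2/\sigma^2$,

$$n\,|1/\kappa-1/\kappa^\circ|\le7mn^4\Delta=\lambda\Delta/2 .$$

Since $g>-n$ and $g^\circ<n$, we have $\kappa(x'\beta-\theta_0)\ge g$ and $\kappa^\circ(x'\beta^\circ-\theta_0)\le g^\circ$. Consequently

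$$x'(\beta-\beta^\circ)\ge\frac g\kappa-\frac{g^\circ}{\kappa^\circ}\ge\frac{g-g^\circ}{n^2}-\frac{\lambda\Delta}2 .$$

Let $h=\beta-\beta^\circ+(\lambda\Delta/2,0,\dots,0)'$, so that $\|h\|\le3\lambda n$. Using $\|x-\sum_jw_jx_j\|\le\sqrt b$, we get

$$g-g^\circ\le n^2x'h\le n^2\sum_jw_j(x_j'h)_++3\lambda n^3\sqrt b .\tag{A.2}$$

Choose $l\in\{1,2\}$ and $\epsilon=\pm1$ with $\epsilon(V_l-V_l^\circ)=\Delta$. For the corresponding function $f$,

$$E_\xi f(Y_j)=\Psi(x_j'\beta+\epsilon\lambda V_l/2),\qquad\text{where }\Psi(t)=\epsilon e^{\epsilon\lambda t}.$$

The arguments of $\Psi$ at $\xi$ and at $\xi^\circ$ differ by exactly $x_j'h$. Both are at most $n(S+\lambda)$ in absolute value, and $\Psi'\ge n^2/L_n$ on that range. Taking $H=\{j\ne i:x_j'h>0\}$ in (A.2) proves (A.1).

Let $F=\max_{H,f}|U_{H,f}-E_{\xi^\circ}U_{H,f}|$. The supremum in (2.2) is at least $g^\circ-L_nF$, by the choice $\xi=\xi^\circ$. By (A.1), it is at most $g^\circ+L_nF+3\lambda n^3\sqrt b$. Truncation cannot increase the distance to $g^\circ$.

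The sets $H$ have VC dimension at most $p$. Also $E_{\xi^\circ}f(Y_j)^4\le L_n^{16}$ and $\sum_jw_j^2\le b$. Lemma A.1(a) and Minkowski's inequality give $EF^4\le Cp^2L_n^{16}b^2$. Since $3\lambda n^3\le3L_n$, the result follows. ∎

**Lemma A.4.** *Let $d$ be weakly monotone, and fix $\sigma^2,\tau^2$ and $A>0$. Suppose that*

$$|x_i'\beta|\le A,\qquad|x_i'(\beta+h)|\le A,\qquad x_i'h\ge0,\qquad\sum_{j\ne i}(x_j'h)_+^2\le1 .$$

*Then $D_i(\beta)+D_i(\beta+h)\ge c\,(x_i'h)^2$, where $c>0$ depends only on $A,\sigma,\tau,m$ and $\theta_0$.*

**Proof.** Let $P$, $P^\circ$ and $Q$ be the laws of the data when the prior means are $x_j'\beta$, $x_j'(\beta+h)$ and $x_j'\beta+(x_j'h)_+$, respectively. The residuals are independent of the sample means and have the same law in all three cases. Averaging over them, we may take $d_i$ to be a function of the means. Weak monotonicity gives $E^\circ d_i\le E_Qd_i$.

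Put $t=x_i'h$. The Bayes rules under $P$ and $P^\circ$ are $\delta=I[\bar Y_i\ge a_i]$ and $\delta^\circ=I[\bar Y_i\ge a_i-\kappa t]$. Since $\bar Y_i$ has the same law under $P^\circ$ and $Q$,

$$ct\le E^\circ\delta^\circ-E_Q\delta\le E^\circ|d_i-\delta^\circ|+E_Q(d_i-\delta)_+ .\tag{A.3}$$

Any function $0\le\varphi\le B$ on the line satisfies $(\int\varphi)^2\le4B\int|y-a|\,\varphi(y)\,dy$, the extreme case being an interval centered at $a$. Let $\Gamma$ be the conditional expectation of $|d_i-\delta|$ under $P$, given the other means. The inequality and (1.1) give $E\Gamma^2\le CD_i(\beta)$. In the same way, $E^\circ|d_i-\delta^\circ|\le CD_i(\beta+h)^{1/2}$.

Write $dQ/dP=L^{(i)}L$, where $L^{(i)}$ depends on $\bar Y_i$ and $L$ on the other means. The function $(d_i-\delta)_+$ vanishes unless $\bar Y_i<a_i$, and there $L^{(i)}\le C$ because $0\le t\le2A$. Moreover,

$$EL^2=\exp\Big\{v^{-2}\sum_{j\ne i}(x_j'h)_+^2\Big\}\le e^{1/v^2}.$$

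Hence $E_Q(d_i-\delta)_+\le CE[L\Gamma]\le CD_i(\beta)^{1/2}$. Substitution in (A.3) completes the proof. ∎

**Lemma A.5.** *In the notation of Section 3.4, for large $k$ the event*

$$\sup_s\Big|\arcsin\sqrt{\hat F(s)}-\chi\big((s-\beta)/v\big)\Big|\le\eta$$

*has probability at least $1-1/k$ under $\xi$.*

**Proof.** Bernoulli laws with parameters $\sin^2A$ and $\sin^2B$ have Hellinger affinity $\cos(A-B)$. Their Kullback–Leibler divergence is therefore at least $-2\log\cos(A-B)\ge(A-B)^2$. By Chernoff's bound, a deviation exceeding $\eta/2$ at a fixed $s$ has probability at most $2e^{-(k-1)\eta^2/4}$.

Apply this at the $k-1$ points where $\chi((s-\beta)/v)$ is a multiple of $\pi/(2k)$. Both functions are nondecreasing with values in $[0,\pi/2]$, and $\pi/(2k)\le\eta/2$. So the band holds everywhere, except with probability at most $2ke^{-(k-1)\eta^2/4}\le1/k$. ∎
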